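\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\vv}{\vartheta}
\newcommand{\dst}{\rightsquigarrow}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Minimax asymptotics for almost every tilt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Limit theorems for sample minimax problems usually rest on convexity or on uniqueness of Lagrange multipliers. We ask what holds without these conditions for almost every linear tilt of the objective. A tilt restores neither condition. Nevertheless, for almost every tilt of a weakly convex problem, the optimal value has the limit known from the convex case. If a smooth population problem is definable in an o-minimal structure, or has nondegenerate inner maximizers, then the optimal solution is root-$N$ consistent for almost every tilt. Its limit is minus the gradient, with respect to the tilt, of the limit of the optimal value. Smoothness alone is not enough. For $C^r$ objectives with $m$ maximization variables, the best general rate exponent is $1/4$ if $r\le m$, and falls short of $1/2$ by an amount of order $m/r$ if $r>m$. Root-$N$ consistency can fail on a set of tilts of positive measure even if $r=\infty$.

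\bigskip
\noindent\textbf{MSC2020 subject classifications:} Primary 62F12; secondary 90C47, 90C31.
\end{abstract}

\section{Introduction}

Minimax problems have been studied since \citet{vN}. Their stochastic versions arise in robust estimation, stochastic programming and adversarial learning; see \citet{SDR} and \citet{Meitz}. We study such a problem together with all of its linear \emph{tilts},
\begin{equation}\label{pop}
\vv(a):=\min_{\gamma\in\Gamma}\max_{\xi\in\Xi}\bigl\{f(\gamma,\xi)-a^\top\gamma\bigr\},
\qquad f(\gamma,\xi):=\mathbb E[F(X,\gamma,\xi)],\quad a\in\R^n.
\end{equation}
Here $\Gamma\subset\R^n$ and $\Xi\subset\R^m$ are nonempty compact sets, and $\Gamma$ is convex. The sample problem replaces $f$ by $\hat f_N:=N^{-1}\sum_{j=1}^NF(X_j,\cdot,\cdot)$, where the $X_j$ are independent copies of $X$. We write $\hat\vv_N(a)$ for its optimal value and $\hat\gamma_N(a)$ for any measurable optimal solution. For almost every $a$, problem \eqref{pop} has a unique solution $\gamma^*(a)$.

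The limit of the optimal value was found by \citet{sha08} for convex-concave problems. The closest work to ours is \citet{MS}. They bound the directional derivative of the optimal value from above by a maximum over Lagrange multipliers. They show that the bound is attained if the problem is convex in $\gamma$ or the multiplier is unique, and note that it can be strict otherwise. For optimal solutions they assume finitely many nondegenerate inner maximizers with affinely independent gradients, together with a strong second-order condition. Their approach follows \citet{sha89}, \citet{KR} and \citet{BS}. The last of these also treats nonunique multipliers under second-order conditions, and shows that solutions may then move by the square root of the perturbation. H\"older estimates for polynomial semi-infinite programs are given by \citet{LMNP}.

We ask whether the irregular behavior that these assumptions exclude is confined to a null set of tilts. The assumptions themselves can fail on an open set of tilts. For $f(\gamma,\xi)=\gamma\xi$ on $[-1,1]^2$ and any $|a|<1$, every $\xi$ is an inner maximizer and every probability measure with mean $a$ is a multiplier.

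Section \ref{sec-value} answers the question for the optimal value. Let $\F$ be the Gaussian limit of $N^{1/2}(\hat f_N-f)$, let $\Lambda(a)$ be the set of Lagrange multipliers, and put
\[
\ell_\F(a):=\max_{\mu\in\Lambda(a)}\int\F(\gamma^*(a),\xi)\,d\mu(\xi).
\]
If $f$ is weakly convex in $\gamma$, for instance if its gradient is Lipschitz, then the bound of \citet{MS} is exact for almost every tilt, and $\ell_\F(a)$ is the limit of the optimal value (Theorem \ref{th-value}). With a H\"older gradient there may be no limit at all on a set of tilts of positive measure.

Section \ref{sec-sol} deals with optimal solutions. Our main result, Theorem \ref{th-limit}, states that for almost every tilt
\begin{equation}\label{main}
N^{1/2}\bigl(\hat\vv_N(a)-\vv(a),\ \hat\gamma_N(a)-\gamma^*(a)\bigr)\dst\bigl(\ell_\F(a),\,-\nabla\ell_\F(a)\bigr).
\end{equation}
This holds for $C^2$ integrands whenever the population problem is definable, for example semialgebraic or analytic. It also holds without definability when the inner maximizers are nondegenerate. No condition on multipliers and no second-order sufficient condition is needed. Formally, \eqref{main} is the symmetry of the mixed derivatives of the optimal value in the tilt and the noise. That symmetry can fail for $C^\infty$ problems, and the rate then depends on the dimension of $\xi$. For $r\ge2$, let $\beta^*$ be the supremum of all $\beta$ such that $\hat\gamma_N(a)-\gamma^*(a)=O_p(N^{-\beta})$ for almost every $a$, in every problem on cubes with $f\in C^r$ that satisfies Assumption \ref{ass-smooth}. Theorems \ref{th-value}, \ref{th-rate} and \ref{th-sharp} give
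\begin{equation}\label{exponent}
\min\Bigl\{\frac14,\ \frac{m}{2(r+m)}\Bigr\}\ \le\ \frac12-\beta^*\ \le\ \min\Bigl\{\frac14,\ \frac{n+(n+1)m}{r-1}\Bigr\}.
\end{equation}
Thus $\beta^*=1/4$ for $r\le m$, and for fixed $n$ the loss is of order $\min\{1,m/r\}$.

Generic tilts are a classical device. \citet{SR} and \citet[Section 5]{DIL} obtain regularity of constrained and composite problems by perturbing both the objective and every constraint. In \eqref{pop} this would require a separate parameter for each $\xi$. Under tilts alone, \citet[Section 4]{DIL} establish quadratic growth and an active manifold for semialgebraic functions. \citet{DDJ} deduce asymptotic normality from such properties when the nonsmooth part of the problem is deterministic. In a minimax problem the nonsmooth part is itself estimated, and the function $\max_\xi f(\cdot,\xi)$ does not determine the rate: it equals $\gamma^2/2$ in all examples of Theorem \ref{th-sharp}. Our proofs borrow the parametrization of monotone graphs of \citet{Minty}, the polynomial approximation method of \citet{Yomdin}, the ``wing'' argument of stratification theory \citep[see][]{Loi}, and the construction of \citet{Whitney}.

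We use the following notation. The symbol $\dst$ stands for convergence in distribution, $\|\cdot\|$ for the Euclidean norm or the sup-norm, and $N_\Gamma(\gamma)$ for the normal cone. We put $\Xi^*(\gamma):=\arg\max_{\xi\in\Xi}f(\gamma,\xi)$. ``Almost every $a$'' refers to Lebesgue measure. A function is \emph{approximately} continuous, or differentiable, at $a$ if it is continuous, or differentiable, at $a$ along a set of density one at $a$. The gradient in \eqref{main} is understood in this sense. In all examples that specify $F$, the variables $X$ and $Z$ are standard normal and $\bar X_N$ is the sample mean.

\section{Asymptotics of the optimal value}\label{sec-value}

\begin{assumption}\label{ass-basic}
(i) The sup-norm and the Lipschitz constant of $F(X,\cdot,\cdot)$ on $\Gamma\times\Xi$ are square integrable. (ii) There is $L>0$ such that $f(\cdot,\xi)+\frac L2\|\cdot\|^2$ is convex on $\Gamma$ for every $\xi\in\Xi$.
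\end{assumption}

By part (i), $\F_N:=N^{1/2}(\hat f_N-f)\dst\F$ in $C(\Gamma\times\Xi)$, where $\F$ is centered Gaussian with the covariance of $F(X,\cdot,\cdot)$ \citep[Example 19.7]{vaart}.

\subsection{Directional differentiability at almost every tilt}

For $\phi\in C(\Gamma\times\Xi)$, let $V(\phi,a)$ and $S(\phi,a)$ be the optimal value and the set of optimal $\gamma$ in \eqref{pop} with $\phi$ in place of $f$. The function $V(\cdot,a)$ is $1$-Lipschitz. The function $\vv$ is finite and concave, and $-\gamma$ is a supergradient at $a$ for each $\gamma\in S(f,a)$. Let $D$ be the set of points at which $\vv$ is differentiable. It is a Borel set with null complement. For $a\in D$ the only solution is $\gamma^*(a)=-\nabla\vv(a)$, and $\gamma^*(\cdot)$ is continuous on $D$.

For $a\in D$, let $\Lambda(a)$ be the set of probability measures $\mu$ on $\Xi$ such that
\begin{equation}\label{mult}
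\int f(\gamma,\xi)\,d\mu(\xi)-a^\top\gamma+\tfrac L2\|\gamma-\gamma^*(a)\|^2\ge\vv(a)\qquad\text{for all }\gamma\in\Gamma.
\end{equation}
Taking $\gamma=\gamma^*(a)$ shows that $\mu$ is carried by $\Xi^*(\gamma^*(a))$ and that equality holds at this point. The left side is convex in $\gamma$. Hence, if $\nabla_\gamma f$ exists and is continuous, $\Lambda(a)$ is the usual set of multipliers: the probability measures on $\Xi^*(\gamma^*(a))$ with $a-\int\nabla_\gamma f(\gamma^*(a),\xi)\,d\mu\in N_\Gamma(\gamma^*(a))$. For $\eta\in C(\Gamma\times\Xi)$ define
\[
\ell_\eta(a):=\max_{\mu\in\Lambda(a)}\int\eta(\gamma^*(a),\xi)\,d\mu(\xi).
\]
The next lemma is the bound of \citet[Proposition 2.2]{MS}, adapted to the present assumptions.

\begin{lemma}\label{lem-upper}
Under Assumption \ref{ass-basic}, for every $a\in D$ the set $\Lambda(a)$ is nonempty and weakly compact, and $V(f+t\eta,a)\le\vv(a)+t\ell_\eta(a)+o(t)$ as $t\downarrow0$.
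\end{lemma}

\begin{proof}
Put $\gamma^*=\gamma^*(a)$ and $g(\gamma,\xi)=f(\gamma,\xi)-a^\top\gamma+L\|\gamma-\gamma^*\|^2$. The function $h(\mu)=\min_\gamma\int g(\gamma,\xi)\,d\mu$ is weakly continuous. Since $g$ is convex in $\gamma$, the minimax theorem gives
\[
v(t):=\min_\gamma\max_\xi\{g(\gamma,\xi)+t\eta(\gamma^*,\xi)\}=\max_\mu\Bigl\{h(\mu)+t\int\eta(\gamma^*,\xi)\,d\mu\Bigr\}.
\]
We have $v(0)=\vv(a)$, so the maximizers of $h$ are the measures that satisfy \eqref{mult} with $L$ in place of $L/2$. A convex function $\psi$ with $\psi(\gamma)\ge\psi(\gamma^*)-\frac L2\|\gamma-\gamma^*\|^2$ on $\Gamma$ is minimized at $\gamma^*$. Hence these maximizers form exactly the set $\Lambda(a)$.

If $\mu_t$ attains $v(t)$, then $v(t)\le\vv(a)+t\int\eta(\gamma^*,\xi)\,d\mu_t$, and all cluster points of $\mu_t$ as $t\downarrow0$ lie in $\Lambda(a)$. Thus $v(t)\le\vv(a)+t\ell_\eta(a)+o(t)$. Finally, for each $\delta>0$ there is $C$ with $\eta(\gamma,\xi)\le\eta(\gamma^*,\xi)+\delta+C\|\gamma-\gamma^*\|^2$. Therefore $V(f+t\eta,a)\le v(t)+t\delta$ when $tC\le L$.
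\end{proof}

By \eqref{mult}, $\Lambda$ has closed graph over $D$, so $\ell_\eta$ is upper semicontinuous on $D$. Also $|\ell_\eta-\ell_{\eta'}|\le\|\eta-\eta'\|$. In particular $(\eta,a)\mapsto\ell_\eta(a)$ is Borel. Let $D_0$ be the set of $a\in D$ with the following two properties. First, $\ell_\eta$ is approximately continuous at $a$ for every $\eta$. Second, there is a symmetric positive semidefinite matrix $K$ such that, as $b\to a$,
\begin{align}
\gamma^*(b)&=\gamma^*(a)+K(b-a)+o(\|b-a\|),\qquad b\in D,\label{alex1}\\
\vv(b)&=\vv(a)-(b-a)^\top\gamma^*(a)-\tfrac12(b-a)^\top K(b-a)+o(\|b-a\|^2).\label{alex2}
\end{align}
Almost every $a$ lies in $D_0$. Indeed, measurable functions are approximately continuous almost everywhere \citep[Section 1.7]{EG}, and it suffices to consider a countable dense set of $\eta$. The second property holds almost everywhere by the theorems of Alexandrov and Mignot \citep[see][Chapter 13]{RW}.

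The multipliers at $a$ need not give a matching lower bound. We use instead the multipliers of a nearby tilt, chosen according to the position of the perturbed solution.

\begin{proposition}\label{pr-value}
Let Assumption \ref{ass-basic} hold and let $a\in D_0$. If $t_k\downarrow0$, $\eta_k\to\eta$ in $C(\Gamma\times\Xi)$ and $\gamma_k\in S(f+t_k\eta_k,a)$, then
\[
\Delta_k:=\frac{V(f+t_k\eta_k,a)-\vv(a)}{t_k}\to\ell_\eta(a)
\qquad\text{and}\qquad \gamma_k-\gamma^*(a)=o(t_k^{1/2}).
\]
\end{proposition}

\begin{proof}
Lemma \ref{lem-upper} gives $\limsup\Delta_k\le\ell_\eta(a)$. Write $\gamma_k=\gamma^*(a)+t_k^{1/2}x_k$. For any bounded sequence $v_k$ and $b_k=a+t_k^{1/2}v_k$, expansion \eqref{alex2} gives
\begin{equation}\label{shift}
\vv(b_k)+(b_k-a)^\top\gamma_k=\vv(a)+t_k\bigl[v_k^\top x_k-\tfrac12v_k^\top Kv_k+o(1)\bigr].
\end{equation}
The left side is at most $\max_\xi f(\gamma_k,\xi)-a^\top\gamma_k\le\vv(a)+2t_k\|\eta_k\|$. Choosing unit vectors $v_k$ with $v_k^\top x_k=\|x_k\|$, we see that $x_k$ is bounded. It therefore suffices to consider subsequences along which $x_k\to x$.

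Let $v$ solve $x=Kv+v/L$. By approximate continuity there are $v_k\to v$ with $b_k\in D$ and $\ell_\eta(b_k)\to\ell_\eta(a)$. Let $\mu_k\in\Lambda(b_k)$ attain $\ell_\eta(b_k)$. By \eqref{alex1},
\[
\gamma_k-\gamma^*(b_k)=t_k^{1/2}\bigl(v/L+o(1)\bigr).
\]
In particular $\int\eta_k(\gamma_k,\xi)\,d\mu_k\to\ell_\eta(a)$. Inequality \eqref{mult} at the tilt $b_k$ now yields
\begin{align*}
V(f+t_k\eta_k,a)&\ge\int(f+t_k\eta_k)(\gamma_k,\xi)\,d\mu_k-a^\top\gamma_k\\
&\ge\vv(b_k)+(b_k-a)^\top\gamma_k-\frac{t_k\|v\|^2}{2L}+t_k\ell_\eta(a)+o(t_k).
\end{align*}
Together with \eqref{shift} this gives
\[
\liminf\Delta_k\ge\ell_\eta(a)+\tfrac12v^\top Kv+\frac{\|v\|^2}{2L}.
\]
Comparison with the upper bound shows that $\Delta_k\to\ell_\eta(a)$ and $v=0$. Hence $x=0$.
\end{proof}

\subsection{Asymptotics}

Proposition \ref{pr-value} states that $V(\cdot,a)$ is Hadamard directionally differentiable at $f$. It also shows that the estimate for solutions is uniform over compact sets of directions. The delta theorem of \citet[Theorem 2.1]{sha91} and the tightness of $\F_N$ give the following result.

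\begin{theorem}\label{th-value}
Under Assumption \ref{ass-basic}, for almost every $a\in\R^n$,
\[
N^{1/2}\bigl(\hat\vv_N(a)-\vv(a)\bigr)\dst\ell_\F(a)
\qquad\text{and}\qquad
\hat\gamma_N(a)-\gamma^*(a)=o_p(N^{-1/4}).
\]
\end{theorem}

Exceptional tilts do occur. Take $\Gamma=[-1,1]$, $\Xi=\{0,1\}$, $F(X,\gamma,0)=\gamma^2$ and $F(X,\gamma,1)=X-\gamma^2$. Then $N^{1/2}\hat\vv_N(0)\dst Z^+/2$, whereas $\ell_\F(0)=Z^+$. Without weak convexity the exceptional set can have positive measure, even if the gradient is H\"older continuous of every order below one.

\begin{example}
Let $\Gamma=[0,1]$, $\Xi=\{0,1\}$, $s_j=2^{-3^j}$ and $\delta_j=2^{-j-3}s_j$ for $j\ge1$. Fix a smooth $\chi:\R\to[0,1]$ supported in $[-1,1]$ with $\chi(0)=1$. Put
\[
F(X,\gamma,\xi)=\tfrac12\gamma^2+\xi\,(X-g(\gamma)),\qquad g=\sum_{j\ge1}g_j,\quad g_j(\gamma)=j^2s_j^2\sum_{i\in\mathbb Z}\chi\Bigl(\frac{\gamma-is_j}{\delta_j}\Bigr).
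\]
The $C^{1,\alpha}$ norm of $g_j$ is $O(j^24^js_j^{1-\alpha})$, so $g\in C^{1,\alpha}$ for all $\alpha<1$. The set of $a\in(0,1)$ with $\dist(a,s_j\mathbb Z)\ge2\delta_j$ for all $j$ has measure at least $1/2$. For such $a$,
\[
\hat\vv_N(a)-\vv(a)=\min_{\gamma\in\Gamma}\bigl\{\tfrac12(\gamma-a)^2+(\bar X_N-g(\gamma))^+\bigr\}.
\]
First let $N^{-1/2}\sim js_j^2$. Using the point of $s_j\mathbb Z$ nearest to $a$, we see that the minimum lies in $[0,s_j^2]$ with probability tending to one. The normalized error thus tends to $0$. Next let $N^{-1/2}=s_j$. The minimizers are within $O_p(s_j^{1/2})=o_p(\delta_{j-1})$ of $a$. Within $\delta_{j-1}$ of $a$ the functions $g_i$, $i<j$, vanish and $g=o(s_j)$. The normalized error now tends to $Z^+$. Hence it has no limiting distribution.
\end{example}

\section{Asymptotics of optimal solutions}\label{sec-sol}

\subsection{Preliminaries}

\begin{assumption}\label{ass-smooth}
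The set $\Gamma\times\Xi$ lies in the interior of a compact box $B$. The function $F(X,\cdot,\cdot)$ belongs to $C^2(B)$, and its $C^2(B)$ norm is square integrable.
\end{assumption}

This assumption is in force throughout the section. It implies that $f\in C^2(B)$ and that Assumption \ref{ass-basic} holds. The central limit theorem for Lipschitz classes, applied to $F$ and its first derivatives, gives $\F_N\dst\F$ in $C^1(B)$.

``Definable'' means definable in a fixed o-minimal expansion of the real field. One such structure contains all semialgebraic sets, the exponential function, and the restrictions to $B$ of all functions analytic near $B$. We use the following facts \citep[Chapters 3, 6 and 7]{vdD}.
\begin{itemize}
\item \emph{Choice.} A definable family of nonempty sets has a definable selection.
\item \emph{Cell decomposition.} The domain of a definable map has a finite cylindrical partition into $C^1$ cells on which the map is $C^1$, compatible with any finitely many definable subsets. In particular, a definable subset of $\R^n$ is either null or contains an open box.
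\item \emph{Monotonicity.} The domain of a definable function of one variable splits into finitely many points and open intervals on which the function is $C^1$ and monotone. In a definable family the number of pieces is bounded.
\end{itemize}

Let $\Sigma$ be the unit simplex in $\R^{n+1}$ and $W:=\Gamma\times\Xi^{n+1}\times\Sigma$. For $w=(\gamma,\xi_0,\dots,\xi_n,\lambda)$ put
\[
\LL_\phi(w):=\sum_{i=0}^n\lambda_i\phi(\gamma,\xi_i),\qquad \Phi(a,w):=\LL_f(w)-a^\top\gamma.
\]
For $a\in D$, let $W^*(a)$ be the set of $w\in W$ with $\gamma=\gamma^*(a)$ and $\sum_i\lambda_i\delta_{\xi_i}\in\Lambda(a)$. On $W^*(a)$ we have $\Phi(a,\cdot)=\vv(a)$ and $\LL_\eta\le\ell_\eta(a)$.

Let $\psi\in C^1(B)$ and $\gamma\in S(f+\psi,a)$. By the first-order optimality conditions and Carath\'eodory's theorem, $\gamma$ is the first block of some $w\in W$ with
\begin{equation}\label{foc}
\xi_0,\dots,\xi_n\in\arg\max_{\xi\in\Xi}(f+\psi)(\gamma,\xi),\qquad
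a-\sum_i\lambda_i\nabla_\gamma(f+\psi)(\gamma,\xi_i)\in N_\Gamma(\gamma).
\end{equation}
When $\Gamma$ and $\Xi$ are definable, we partition each into finitely many definable $C^1$ manifolds, and we partition $\Sigma$ into its relatively open faces. Products of these pieces are the \emph{strata} of $W$ and of $W^2$. Let $P_w$ be the orthogonal projection onto the tangent space at $w$ of the stratum containing $w$. Then \eqref{foc} implies, block by block,
\begin{equation}\label{crit}
P_w\bigl(\nabla_w\Phi(a,w)+\nabla\LL_\psi(w)\bigr)=0,\qquad \Phi(a,w)+\LL_\psi(w)=V(f+\psi,a).
\end{equation}

\subsection{Rates of convergence}

Suppose that $\Gamma$ and $\Xi$ are definable. For a $C^1$ function $\pi$ of $z=(w,w')$, defined near $W^2$, let $\Psi(a,z)=\pi(z)-a^\top(\gamma-\gamma')$ and
\[
R_{\pi,s}(a):=\sup\bigl\{\|\gamma-\gamma'\|:\ z\in W^2,\ |\Psi(a,z)|\le s,\ \|P_z\nabla_z\Psi(a,z)\|\le s\bigr\},
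\]
with $\sup\emptyset=0$. The relevant choice is $\pi_f(z):=\LL_f(w)-\LL_f(w')$. Indeed, let $a\in D$ and $\gamma\in S(f+\psi,a)$. Let $w$ satisfy \eqref{foc}, and let $w'$ satisfy it for $\gamma^*(a)$ and the zero perturbation. By \eqref{crit}, the function $\Psi$ formed with $\pi_f$ satisfies
\begin{equation}\label{pair}
|\Psi(a,z)|+\|P_z\nabla_z\Psi(a,z)\|\le C_0\|\psi\|_{C^1},
\end{equation}
where $C_0$ depends only on $n$ and $m$.

\begin{lemma}\label{lem-int}
Let $\pi$ range over a definable family of $C^1$ functions, and let $Q\subset\R^n$ be a cube. There is a constant $C$ such that $\int_QR_{\pi,s}(a)\,da\le Cs$ for all $\pi$ in the family and all $s>0$.
\end{lemma}

\begin{proof}
It suffices to treat the function $R$ obtained by replacing $\|\gamma-\gamma'\|$ by $|e^\top(\gamma-\gamma')|$, where $e$ is a coordinate vector. Where $R(a)>0$, choose a feasible point $z(a)$ with $|e^\top(\gamma-\gamma')|\ge R(a)/2$, definably in $(a,\pi,s)$. Put $p(a)=\Psi(a,z(a))$.

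On a line parallel to $e$, the set $\{R>0\}$ splits into finitely many points and open intervals such that, on each interval, $z$ is $C^1$ and stays in one stratum, and $p$ and all coordinates of $z$ are monotone. The number of pieces is bounded independently of the line, $\pi$ and $s$. Denote differentiation along the line by a dot. Since $\dot z$ is tangent to the stratum,
\[
\dot p=-e^\top(\gamma-\gamma')+(P_z\nabla_z\Psi)^\top\dot z,\qquad\text{so that}\qquad \tfrac12R\le|\dot p|+s\|\dot z\|.
\]
On each interval, monotonicity gives $\int|\dot p|\le2s$ and bounds $\int\|\dot z\|$ by a constant depending only on $W$. Sum over the intervals and apply Fubini's theorem.
\end{proof}

\begin{theorem}\label{th-rate}
Let Assumption \ref{ass-smooth} hold, let $\Gamma$ and $\Xi$ be definable, and let $f\in C^r(B)$ for an integer $r\ge2$. Then, for almost every $a$,
\[
\hat\gamma_N(a)-\gamma^*(a)=O_p(N^{-\beta})\qquad\text{for all }\ \beta<\frac12-\frac{n+(n+1)m}{r-1}.
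\]
In particular, every $\beta<1/2$ is admissible if $f\in C^\infty(B)$.
\end{theorem}

\begin{proof}
It suffices to fix one $\beta>0$ in the stated range. Let $d=n+(n+1)m$ and $s\in(0,1)$. Cut $\Gamma$ and $\Xi$ by grids of mesh $h=s^{1/(r-1)}$, leaving $\Sigma$ uncut. This covers $W^2$ by $O(h^{-2d})$ product sets. On each of them, replace every occurrence of $f$ in $\pi_f$ by its Taylor polynomial of degree $r-1$ at a point of the corresponding piece of $\Gamma\times\Xi$. The result is a polynomial $\pi$ of degree at most $r$ whose value and gradient are within $O(s)$ of those of $\pi_f$ on that product set.

Let $\bar R_s$ be the sum of $R_{\pi,C_1s}$ over these polynomials, where $C_1$ is a large constant independent of $s$. By \eqref{pair},
\[
\|\gamma-\gamma^*(a)\|\le\bar R_s(a)\qquad\text{whenever }a\in D,\ \|\psi\|_{C^1}\le s,\ \gamma\in S(f+\psi,a).
\]
The polynomials of degree at most $r$ form a definable family, so Lemma \ref{lem-int} gives $\int_Q\bar R_s=O(s^{1-2d/(r-1)})$. Hence $\sum_{k\ge1}2^{2\beta k}\bar R_{2^{-k}}$ is integrable on every cube, and thus finite almost everywhere. At each $a\in D$ where it is finite, $\|\gamma-\gamma^*(a)\|\le C(a)\|\psi\|_{C^1}^{2\beta}$ for all small $\psi$. Take $\psi=\hat f_N-f$, whose $C^1$ norm is $O_p(N^{-1/2})$.
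\end{proof}

\subsection{First-order expansion of the solutions}

We next isolate the deterministic property behind \eqref{main} and verify it in two settings.

\begin{definition}\label{def-good}
A tilt $a\in D_0$ is \emph{good} if the following holds whenever $t_k\downarrow0$, $\eta_k\to\eta$ in $C^1(B)$ and $\gamma_k\in S(f+t_k\eta_k,a)$. The sequence $x_k:=(\gamma_k-\gamma^*(a))/t_k$ is bounded, and each of its cluster points $x$ satisfies
\begin{equation}\label{subgrad}
\ell_\eta(b)\ge\ell_\eta(a)-x^\top(b-a)+o(\|b-a\|)
\end{equation}
as $b\to a$ along some set of density one at $a$.
\end{definition}

\begin{proposition}\label{pr-def}
Suppose that $\Gamma$, $\Xi$ and $f:B\to\R$ are definable. Then almost every tilt is good. Moreover, for each $\eta\in C^1(B)$ the function $\ell_\eta$ is approximately differentiable almost everywhere.
\end{proposition}

\begin{proof}
\emph{Step 1: boundedness.} By monotonicity, $R_{\pi_f,s}(a)/s$ has a limit in $[0,\infty]$ as $s\downarrow0$. By Lemma \ref{lem-int} and Fatou's lemma, the limit is finite for almost every $a$. For such $a$, \eqref{pair} shows that $x_k$ is bounded.

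\emph{Step 2: a generic property of limits.} Let $a\in D$ and $u=(w_0,y,x,c)$, where $w_0\in W^*(a)$, $y$ is a vector of the same dimension as $w_0$, $x\in\R^n$ and $c\in\R$. For $s>0$ and $w\in W$ put
\begin{align*}
\mathcal E(a,u,s,w):={}&\|w-w_0\|+\bigl\|P_w\bigl(s^{-1}\nabla_w\Phi(a,w)+y\bigr)\bigr\|\\
&+\bigl\|s^{-1}(\gamma-\gamma^*(a))-x\bigr\|+\bigl|s^{-1}(\Phi(a,w)-\vv(a))-c\bigr|.
\end{align*}
Call $u$ \emph{attainable} at $a$ if $\liminf_{s\downarrow0}\inf_w\mathcal E=0$. By monotonicity the lower limit is then a limit. We claim that, for almost every $a$, every attainable $u$ admits a matrix $J$ such that
\begin{equation}\label{claim}
c=0,\qquad x=-J^\top y,\qquad \dist\bigl(w_0+J(b-a),W^*(b)\bigr)=o(\|b-a\|)
\end{equation}
as $b\to a$ in $D$.

The set of $a\in D$ at which the claim fails is definable. Suppose that it is not null, so that it contains an open box $U$. For $b\in U$, choose definably an attainable $u(b)$ for which \eqref{claim} fails, and points $w(b,s)$ with $\mathcal E(b,u(b),s,w(b,s))\to0$ as $s\downarrow0$. By cell decomposition, after shrinking $U$, we may assume that $w_0(\cdot)$ is $C^1$ on $U$, and that $w(\cdot,\cdot)$ is $C^1$ on some $U\times(0,s_0)$ with values in a single stratum.

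Fix $b$. The curve $w(b,\cdot)$ tends to $w_0(b)$, its coordinates are monotone near $0$, and $P_w\nabla_w\Phi=O(s)$ along it. Integration along the curve gives
\[
\Phi(b,w(b,s))-\vv(b)=O\bigl(s\|w(b,s)-w_0(b)\|\bigr)=o(s).
\]
Thus $c(b)=0$.

If a definable $C^1$ function $g$ on $U\times(0,s_0)$ tends to $0$ as $s\downarrow0$ for every $b$, then $\nabla_bg(b,s)\to0$ for almost every $b$. To see this, note that the partial derivatives have limits in $[-\infty,\infty]$. If the assertion failed, one of the countably many definable sets
\[
\{b\in U:\ \pm\partial g(b,s)/\partial b_i>1/j\ \text{ for all }s<1/j\}
\]
would not be null, and would contain a box. The mean value theorem would then contradict $g\to0$.

Apply this observation to the coordinates of $w(b,s)-w_0(b)$ and to $s^{-1}(\Phi(b,w(b,s))-\vv(b))$. For almost every $b\in U$, the Jacobian $D_bw(b,s)$ tends to $J:=Dw_0(b)$, and
\[
-s^{-1}\bigl(\gamma(b,s)-\gamma^*(b)\bigr)+s^{-1}D_bw(b,s)^\top\nabla_w\Phi(b,w(b,s))\to0,
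\]
where $\gamma(b,s)$ is the first block of $w(b,s)$. The columns of $D_bw$ are tangent to the stratum, so $\nabla_w\Phi$ may be replaced by $P_w\nabla_w\Phi$. In the limit, $-x(b)-J^\top y(b)=0$. The last condition in \eqref{claim} holds because $w_0(\cdot)$ is a $C^1$ selection of $W^*$. This contradicts the choice of $u(b)$ and proves the claim.

\emph{Step 3: inequality \eqref{subgrad}.} Let $a\in D_0$ lie outside the null sets of Steps 1 and 2. For sequences as in Definition \ref{def-good}, choose $w_k$ by \eqref{foc}, and pass to a subsequence with $x_k\to x$ and $w_k\to w_0$. Taking limits in \eqref{foc} shows that $w_0\in W^*(a)$. By \eqref{crit} and Proposition \ref{pr-value}, $\mathcal E(a,u,t_k,w_k)\to0$ for
\[
u=\bigl(w_0,\ \nabla\LL_\eta(w_0),\ x,\ \ell_\eta(a)-\LL_\eta(w_0)\bigr).
\]
Hence \eqref{claim} applies. It gives $\LL_\eta(w_0)=\ell_\eta(a)$ and, as $b\to a$ in $D$,
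\[
\ell_\eta(b)\ge\LL_\eta(w_0)+\nabla\LL_\eta(w_0)^\top J(b-a)+o(\|b-a\|).
\]
This is \eqref{subgrad}.

\emph{Step 4: differentiability.} Fix $\eta$. By Step 3, almost every $a$ belongs, for some $j$, to the set of $a\in D$ such that $\ell_\eta(b)\ge\ell_\eta(a)-j\|b-a\|$ for all $b\in D$ with $\|b-a\|<1/j$. The restriction of $\ell_\eta$ to this set is locally Lipschitz. So almost all of $\R^n$ is covered by countably many measurable sets $\{\ell_\eta=g\}$, with $g$ Lipschitz on $\R^n$. Rademacher's theorem and the Lebesgue density theorem complete the proof.
\end{proof}

The second setting is that of the reduction method used by \citet{MS}, without their independence and second-order conditions. Call $a\in D$ \emph{reducible} if $\gamma^*(a)$ is interior to $\Gamma$ and every point of $\Xi^*(\gamma^*(a))$ is either isolated in $\Xi$ or an interior point of $\Xi$ at which $\nabla^2_{\xi\xi}f(\gamma^*(a),\cdot)$ is nonsingular.

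\begin{proposition}\label{pr-red}
Almost every reducible tilt is good. Moreover, for each $\eta\in C^1(B)$ the function $\ell_\eta$ is approximately differentiable at almost every reducible tilt.
\end{proposition}

\begin{proof}
By the implicit function theorem, the solutions at reducible tilts are covered by countably many open balls $\mathfrak N\subset\Gamma$ of the following kind. There are finitely many $C^1$ maps $\xi_i:\mathfrak N\to\Xi$ with distinct values, such that $\Xi^*(\gamma)$ consists of some of the points $\xi_i(\gamma)$. Each $\xi_i$ is either a fixed isolated point or a branch of nondegenerate interior zeros of $\nabla_\xi f$. The functions $\varphi_i(\gamma)=f(\gamma,\xi_i(\gamma))$ are $C^2$, with gradient $\nabla_\gamma f(\gamma,\xi_i(\gamma))$. Put $\zeta_i(\gamma)=\eta(\gamma,\xi_i(\gamma))$.

Fix one ball and let $E=\{b\in D:\gamma^*(b)\in\mathfrak N\}$. Call $i$ active at $b\in E$ if $\xi_i(\gamma^*(b))\in\Xi^*(\gamma^*(b))$. Then $\Lambda(b)$ is the polytope of probability vectors $\lambda$ on the active indices with $\sum_i\lambda_i\nabla\varphi_i(\gamma^*(b))=b$. If it has a vertex with support $I$, the gradients indexed by $I$ are affinely independent. That vertex, denoted $\lambda^I(b)$, solves a linear system of full column rank, and so is given by a $C^1$ function of $(b,\gamma^*(b))$. At each $b\in E$, $\ell_\eta(b)$ equals one of the finitely many expressions
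\[
\ell^I(b):=\sum_i\lambda^I_i(b)\,\zeta_i(\gamma^*(b)).
\]
The second assertion therefore follows from \eqref{alex1} and the density theorem.

Partition $E$ into finitely many Borel sets according to the active set and the supports of the vertices. Let $a\in D_0$ be a density point of its own part $E'$; almost every $a\in E$ is such a point. Below, functions without arguments are evaluated at $\gamma^*(a)$. Put $g_i=\nabla\varphi_i-a$ and $H_i=\nabla^2\varphi_i$. Let $u_i^I$ be the gradient of $\lambda_i^I$ at $a$ along $E'$, which is zero for $i\notin I$. On $E'$ we have $\varphi_i(\gamma^*(b))-b^\top\gamma^*(b)=\vv(b)$ for active $i$. Differentiating this identity and the equations for $\lambda^I(b)$, we obtain
\begin{equation}\label{ident}
Kg_i=0\ \ (i\text{ active}),\qquad \sum_iu_i^I=0,\qquad \sum_i\bigl(\lambda_i^I(a)KH_i+u_i^Ig_i^\top\bigr)=I_n.
\end{equation}

Take sequences as in Definition \ref{def-good}, and put $d_k=\gamma_k-\gamma^*(a)\to0$ and $\rho_k=t_k+\|d_k\|$. Every maximizer $\xi$ of $(f+t_k\eta_k)(\gamma_k,\cdot)$ is within $o(1)$ of $\xi_i(\gamma^*(a))$ for some active $i$. In the isolated case the two points eventually coincide. In the interior case, the equation $\nabla_\xi(f+t_k\eta_k)(\gamma_k,\xi)=0$ gives
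\[
\xi-\xi_i(\gamma_k)=-t_k[\nabla^2_{\xi\xi}f]^{-1}\nabla_\xi\eta+o(t_k),
\]
with derivatives taken at the limit point. In both cases, the value and the $\gamma$-gradient of $f+t_k\eta_k$ at $(\gamma_k,\xi)$ are $\varphi_i(\gamma_k)+t_k\zeta_i+o(t_k)$ and $\nabla\varphi_i(\gamma_k)+t_k\nabla\zeta_i+o(t_k)$.

Group the points in \eqref{foc} by their index $i$, and let $\lambda_i^k$ be the total weights. Every subsequence has a further subsequence along which the set $I_0$ of occurring indices is constant and $\lambda^k\to\lambda\in\Lambda(a)$. Along it, \eqref{foc} and Proposition \ref{pr-value} give
\begin{align}
\sum_{i\in I_0}\lambda_i^kg_i+\sum_{i\in I_0}\lambda_i(H_id_k+t_k\nabla\zeta_i)&=o(\rho_k),\label{lin1}\\
g_i^\top d_k+t_k\zeta_i-t_k\ell_\eta(a)&=o(\rho_k),\qquad i\in I_0.\label{lin2}
\end{align}
Write $\lambda=\sum_I\theta_I\lambda^I(a)$ as a convex combination of vertices with supports $I\subset I_0$, and put $u_i=\sum_I\theta_Iu_i^I$. Multiply \eqref{lin1} by $K$, multiply \eqref{lin2} by $u_i$, and add all these equations. By \eqref{ident},
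\begin{equation}\label{explicit}
d_k=t_kx+o(\rho_k),\qquad x:=-\sum_i\bigl(\lambda_iK\nabla\zeta_i+\zeta_iu_i\bigr).
\end{equation}
Hence $\rho_k=O(t_k)$ and $x_k\to x$ along the subsequence. It follows that the whole sequence $x_k$ is bounded and that all its cluster points have this form.

Since $\sum_i\lambda_ig_i=0$, averaging \eqref{lin2} with weights $\lambda_i$ gives $\sum_i\lambda_i\zeta_i=\ell_\eta(a)$. The function $\sum_I\theta_I\ell^I$ is thus at most $\ell_\eta$ on $E'$, equals it at $a$, and has gradient $-x$ there. This proves \eqref{subgrad}.
\end{proof}

\subsection{Asymptotic distribution of the solutions}

\begin{theorem}\label{th-limit}
Let Assumption \ref{ass-smooth} hold. For almost every reducible tilt $a$, the function $\ell_\F$ is almost surely approximately differentiable at $a$, and
\[
N^{1/2}\bigl(\hat\vv_N(a)-\vv(a),\ \hat\gamma_N(a)-\gamma^*(a)\bigr)\dst\bigl(\ell_\F(a),\,-\nabla\ell_\F(a)\bigr).
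\]
If $\Gamma$, $\Xi$ and $f$ are definable, the same holds for almost every $a\in\R^n$.
\end{theorem}

\begin{proof}
The function $\ell_\eta$ is approximately differentiable at $a$ if and only if, for every $j$, there is a rational vector $v$ such that the set
\[
\{b\in D:\ |\ell_\eta(b)-\ell_\eta(a)-v^\top(b-a)|>\|b-a\|/j\}
\]
has density zero at $a$. Such pairs $(\eta,a)$ therefore form a Borel set, on which the gradient is Borel. By Propositions \ref{pr-def} and \ref{pr-red} and Fubini's theorem, almost every tilt in question is good and is almost surely a point of approximate differentiability of $\ell_\F$. Fix such a tilt $a$.

If $\ell_\eta$ is approximately differentiable at $a$, then \eqref{subgrad} forces $x=-\nabla\ell_\eta(a)$. Hence, whenever $\eta_k\to\eta$ in $C^1(B)$ and $t_k\downarrow0$, the sets $t_k^{-1}(S(f+t_k\eta_k,a)-\gamma^*(a))$ converge to $\{-\nabla\ell_\eta(a)\}$ in the Hausdorff metric. The difference quotients of the optimal value converge by Proposition \ref{pr-value}. Apply the extended continuous mapping theorem \citep[Theorem 18.11]{vaart} to $\F_N\dst\F$.
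\end{proof}

Definability is required of the population objective only, and not of $F$ or the sample paths of $\F$. For instance, let $f=\gamma\xi$ on $[-1,1]^2$, with any noise satisfying Assumption \ref{ass-smooth}. On $(-1,1)$, the function $\ell_\F$ is the least concave majorant of $\F(0,\cdot)$. For almost every such $a$, $N^{1/2}\hat\gamma_N(a)$ converges to minus the slope of this majorant at $a$.

\begin{remark}
The limit of the solutions given in \citet[Section 3.4]{MS} depends on $\F$ only through $\nabla_\gamma\F$ at the active points. Formula \eqref{explicit} also involves $\nabla_\xi\F$, through $\nabla\zeta_i$, and the values of $\F$, through $\zeta_iu_i$. Both terms are needed, also under the assumptions of that paper. Take $\Gamma=[-1,1]$, and either $F=\xi(\gamma-X)-\xi^2/2$ with $\Xi=[-2,2]$, or $F=\xi(\gamma-X)$ with $\Xi=\{-1,1\}$. In both cases $\nabla_\gamma\F=0$. Yet for $|a|<1$ we have $\hat\gamma_N(a)-\gamma^*(a)=\bar X_N$ with probability tending to one. This agrees with Theorem \ref{th-limit}, since $\ell_\F(a)=-aZ$.
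\end{remark}

\subsection{Sharpness of the rates}

\begin{theorem}\label{th-sharp}
In each of the following cases there is a problem with $\Gamma=[0,1]$, convex in $\gamma$ and satisfying Assumption \ref{ass-smooth}, such that for almost every $a\in(0,1)$ the error $\hat\gamma_N(a)-\gamma^*(a)$ is not $O_p(\varepsilon_N)$.
\begin{enumerate}
\item[(i)] $\varepsilon_N=o(N^{-1/4})$ is prescribed, $F$ is a polynomial, and $\Xi\subset\R^2$ is compact.
\item[(ii)] $m\ge1$ and $r\ge2$ are prescribed, $\Xi=[0,1]^m$, $F$ is $C^r$, and $\varepsilon_N=N^{-\beta}$ with any $\beta>\max\{1/4,\ r/(2r+2m)\}$.
\item[(iii)] $m\ge1$ and $\varepsilon_N=N^{-1/2+o(1)}$ are prescribed, $\Xi=[0,1]^m$, and $F$ is $C^\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{A common lower bound.} For $j\ge1$ let $c_j=2^{-j^2}$, let $\kappa_j\in(0,1/2]$, and let $M_j$ be positive integers. Let $d_j(\gamma)$ be the distance from $\gamma$ to $Y_j=\{0,1/M_j,\dots,(M_j-1)/M_j\}$. In each case we construct $F$, affine in $X$, such that
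\begin{equation}\label{scallop}
\max_{\xi\in\Xi}F(z,\gamma,\xi)=\tfrac12\gamma^2+\sup_{j\ge1}\bigl(c_jz-\kappa_jd_j(\gamma)^2\bigr)^+,\qquad z\in\R,\ \gamma\in[0,1].
\end{equation}
Then $\gamma^*(a)=a$ and $\hat f_N=F(\bar X_N,\cdot,\cdot)$. Put $\tau_j=2\kappa_j/(c_jM_j^2)$ and $N_j=\lceil\tau_j^{-2}\rceil$. The $M_j$ are chosen successively, each as large as needed. In particular, for $j\ge2$ we require
\begin{equation}\label{lac}
\tau_j\le j^{-6}\min_{i<j}\kappa_iM_i^{-2}.
\end{equation}
By the Borel--Cantelli lemma, for almost every $a\in(0,1)$ there is $\delta>0$ such that $\dist(a,(2M_i)^{-1}\mathbb Z)\ge\delta/(i^2M_i)$ for all $i$. Fix such an $a$, and let $j$ be large.

Write $z=\bar X_{N_j}$ and $\hat\gamma=\hat\gamma_{N_j}(a)$. The event $\tau_j\le z\le2\tau_j$ has probability tending to $\mathbb P(1\le Z\le2)>0$. On this event, comparison with $\gamma=a$ gives $|\hat\gamma-a|\le(2\tau_j)^{1/2}$. If $|\gamma-a|\le2\tau_j^{1/2}$ and $i<j$, then \eqref{lac} gives $d_i(\gamma)\ge\delta/(2j^2M_i)$ and $\kappa_id_i(\gamma)^2>z$. So the terms with $i<j$ in \eqref{scallop} vanish there. The $j$th term is at least $c_jz/2$, which exceeds all later terms.

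Hence $\hat\gamma$ is a local minimizer of $\frac12(\gamma-a)^2-\kappa_jd_j(\gamma)^2$. Either it is the midpoint of two neighboring points of $Y_j$, or
\[
|\hat\gamma-a|=2\kappa_jd_j(\hat\gamma)\ge2\kappa_j\bigl(d_j(a)-|\hat\gamma-a|\bigr).
\]
In both cases
\begin{equation}\label{lower}
|\hat\gamma-a|\ge\frac{\delta\kappa_j}{j^2M_j}=\frac{\delta c_j}{2j^2}\,M_j\tau_j.
\end{equation}

\emph{Case (i).} Take $F=\gamma\xi_1-\xi_1^2/2+X\xi_2$ and $\Xi=([0,1]\times\{0\})\cup\bigcup_j(Y_j\times\{c_j\})$. Then \eqref{scallop} holds with $\kappa_j=1/2$, and the bound in \eqref{lower} equals $\delta(c_j\tau_j)^{1/2}/(2j^2)$. This exceeds $\delta j\varepsilon_{N_j}$ if $M_j$ is large enough.

\emph{A construction on the cube.} The \emph{core} of a cube is the concentric cube of half its side. The \emph{bump} $\chi_C$ of a cube $C$ is a rescaled copy of one fixed smooth function with values in $[0,1]$, equal to $1$ on the core and supported in the interior of $C$.

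Let $q\ge2$ be an integer and $M=q^{mq}$. Divide $[0,1]^m$ into $q^m$ equal cubes of level $1$. Divide the core of each cube of level $l$ in the same way into cubes of level $l+1$, stopping at level $q$. In each division, number the cubes by $\nu(C)=0,\dots,q^m-1$. Put
\[
y(\xi)=\sum_{l=1}^qq^{-ml}\sum_{C\text{ of level }l}\nu(C)\chi_C(\xi).
\]
The function $y$ is constant on each core of level $q$, and its values on these cores are $0,1/M,\dots,(M-1)/M$. Let $\sigma$ be the sum of the bumps of these cores, and put
\[
G_M(\gamma,\xi)=(\gamma-y(\xi))^2+M^{-2}(1-\sigma(\xi)).
\]
Outside these cores, $G_M\ge M^{-2}$. So for $\gamma\in[0,1]$ the minimum of $G_M(\gamma,\cdot)$ over $\R^m$ is the squared distance from $\gamma$ to $\{0,\dots,(M-1)/M\}$, and it is attained in $[0,1]^m$.

Cubes of level $l$ have side at least $(2q)^{-l}$. For fixed $k$ and $q\to\infty$, the derivatives of $y$ of order $k$ are therefore bounded by
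\[
C_k\sum_{l=1}^qq^{-m(l-1)}(2q)^{lk}\le M^{(k/m-1)^++o(1)}.
\]
Those of $\sigma$ are bounded by $M^{k/m+o(1)}$. The function $k\mapsto(k/m-1)^+$ is superadditive. Hence, with $\gamma$ in a bounded interval,
\begin{equation}\label{norm}
\|G_M\|_{C^k}\le M^{(k/m-1)^++o(1)}.
\end{equation}

Let $\chi_j$ be the bump of $[2^{-j},2^{1-j}]^m$, and let $T_j$ be the homothety mapping the core of this cube onto $[0,1]^m$. With each $M_j$ of the form $q^{mq}$, put
\[
F(X,\gamma,\xi)=\tfrac12\gamma^2+\sum_{j\ge1}\chi_j(\xi)\bigl\{c_jX-\kappa_jG_{M_j}(\gamma,T_j\xi)\bigr\}.
\]
The supports of the $\chi_j$ are disjoint, so \eqref{scallop} holds. The function $F$ is convex in $\gamma$ because $\kappa_j\le1/2$. Since $\sum_j2^{jk}c_j<\infty$, the series converges in $C^k$ provided that $\kappa_j\|G_{M_j}\|_{C^k}=O(c_j)$.

\emph{Case (ii).} Put $\rho=(r/m-1)^+$ and $\kappa_j=c_jM_j^{-\rho-1/j}$. Using \eqref{norm}, choose $M_j\ge c_j^{-j}$ so large that $\kappa_j\|G_{M_j}\|_{C^r}\le c_j$. Then $\tau_j=M_j^{-\rho-2+o(1)}$, and the bound in \eqref{lower} is $M_j^{-\rho-1+o(1)}=N_j^{-\beta_0+o(1)}$, where
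\[
\beta_0=\frac{\rho+1}{2\rho+4}=\max\Bigl\{\frac14,\ \frac r{2r+2m}\Bigr\}.
\]

\emph{Case (iii).} Put $\kappa_j=c_jM_j^{-j}$, with $M_j$ so large that $\|G_{M_j}\|_{C^j}\le M_j^j$. Then $F$ is $C^\infty$ and $\tau_j=2M_j^{-j-2}$. The bound in \eqref{lower} is at least $\delta c_j\tau_j^{1-1/(j+2)}/(2j^2)$. This exceeds $\delta j\varepsilon_{N_j}$ if $M_j$ is large enough.
\end{proof}

Adding $\frac12(\gamma_2^2+\dots+\gamma_n^2)$ extends these examples to any $n$. This completes the proof of \eqref{exponent}.

\section{Conclusion}

For almost every tilt, the optimal value of a weakly convex minimax problem behaves as in the convex case. For definable or reducible problems, its limit, viewed as a function of the tilt, also determines the limit of the optimal solution. The results apply with probability one whenever the objective contains a linear term, or a ridge penalty, whose coefficient vector or center is drawn from a density independently of the data. They make no claim about a prescribed tilt, and the convergence need not be uniform in the tilt. For $m<r<\infty$, the bounds \eqref{exponent} give the order of the loss in the rate exponent, but its exact value remains open.

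\end{document}
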